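# The Initial States from Which a Cooperative Linear Quadratic Game Can Be Solved

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which sets occur as the set of initial states admitting a Pareto solution in a regular indefinite linear quadratic differential game with constant coefficients and a finite horizon. For two players we list all such sets in every dimension. If the number of players is free and extra state variables are allowed, they are exactly the symmetric cones definable from polynomials and the restrictions of exp and sin to a bounded interval. In particular, every symmetric semialgebraic cone in $\mathbb R^d$ occurs. For such a cone $d+4$ players always suffice. Some need at least $d-2$ players, however many state variables are added.

**Keywords:** Pareto Efficiency, Cooperative Differential Games, LQ theory, Universality, O-minimality.
**Jel-codes:** C61, C71, C73.

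## 1 Introduction

We study the existence of Pareto solutions when $N$ players jointly steer the system

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

and player $i$ wants to minimize

$$J_i(x_0,u):=\int_0^T\{x^\top Q_ix+2x^\top W_iu+u^\top R_iu\}\,dt+x(T)^\top Q_{iT}\,x(T). \tag{2}$$

The vector $u$ collects the controls of all players and ranges over the space $\mathcal U$ of square integrable functions. Throughout, $T<\infty$, all matrices are real and constant, and the game is *regular*, that is, every $R_i$ is positive definite. The symmetric matrices $Q_i$ and $Q_{iT}$ may be indefinite.

A control *dominates* another if it lowers some cost and raises none. An undominated control is *Pareto efficient*. The *existence set* of the game is

$$E:=\{x_0\in\mathbb R^n\mid\text{there is a Pareto efficient control for }x_0\}.$$

By a *cone* we mean a set $S$ with $\mu S=S$ for all real $\mu\neq0$. It need not contain the origin. A game *realizes* $S\subset\mathbb R^d$ if $n\ge d$ and $E=S\times\{0\}$.

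For one player, $E$ is empty or a subspace. Engwerda [6, Lemma 3.2] observed that with cooperating players $E$ is still a cone. He also found a two-player game in which it is not a subspace [6, Example 3.12], namely

$$E=\{x\in\mathbb R^2\mid x_1x_2<0\}\cup\{0\}. \tag{3}$$

He characterized existence for scalar systems and left the non-scalar case open. The algorithms in the journal version [7] and in the infinite horizon sequel [13] are also for scalar systems. We know of no earlier description of the possible sets $E$ for $n>1$.

This note shows how far the cone property can be strengthened. For two players $E$ is very rigid, and in the plane (3) is the only non-empty example, up to a linear map, that is not a subspace. For arbitrarily many players, the only further restriction on a realizable cone is that it be definable from polynomials and restricted exp and sin.

The closest results in spirit are the universality theorems for Nash equilibria of finite games [2, 15] and for stationary point sets of convex quadratic programs [8]. In polynomial vector optimization, Pareto sets are semialgebraic by quantifier elimination [10]. Here the control space is infinite dimensional, and three players already produce sets that are not semialgebraic.

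Section 2 proves that $E$ is definable. Section 3 classifies the existence sets of two-player games. Section 4 realizes every definable cone, and every semialgebraic cone in $\mathbb R^d$ with at most $d+4$ players. Section 5 proves the lower bound $d-2$. Section 6 lists some open problems.

## 2 A Necessary Condition for the General Case

Call a set *definable* if, for some real polynomial $P$, it has the form

$$\{x\mid \exists z\in\mathbb R^l\ \exists\theta\in[-1,1]^m:\ P(x,z,\theta,e^{\theta_1},\dots,e^{\theta_m},\sin\theta_1,\dots,\sin\theta_m)=0\}. \tag{4}$$

A map is definable if its graph is. We use two known facts.

- By the model completeness theorem of van den Dries [4], the sets (4) are exactly the sets that are first-order definable, with real parameters, from the field operations and the restrictions of exp and sin to bounded intervals.
- This structure is o-minimal and polynomially bounded (see [5]). So $C^r$ cell decomposition and definable choice are available. Moreover, a positive definable function of $t>0$ is at least $t^p$ on $(0,1/p]$ for all large integers $p$.

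Introduce the auxiliary cost $J_0(x_0,u):=\int_0^T|u|^2dt$. Let $\mathcal A_0$ be the unit simplex with coordinates $\alpha_0,\dots,\alpha_N$. Put $J_\alpha:=\sum\alpha_iJ_i$, $R_\alpha:=\sum\alpha_iR_i$, and so on. We call $(x_0,u)$ an *$\alpha$-extremal* if $\partial_uJ_\alpha(x_0,u)=0$. Equivalently,

$$u=-R_\alpha^{-1}(W_\alpha^\top x+B^\top\lambda),\qquad \dot\lambda=-Q_\alpha x-W_\alpha u-A^\top\lambda,\qquad \lambda(T)=Q_{\alpha T}\,x(T). \tag{5}$$

Integration by parts gives $\partial_{x_0}J_\alpha=2\lambda(0)$. An extremal is determined by $(\alpha,x_0,\lambda(0))$.

**Lemma 2.1** *For every $x_0$ and $v\in\mathcal U$ there are an $\alpha\in\mathcal A_0$ and an $\alpha$-extremal $(x_0,u)$ with $J_i(x_0,u)\le J_i(x_0,v)$ for $i=0,\dots,N$.*

**Proof.** Each $J_i(x_0,\cdot)$ is the sum of $\int u^\top R_iu\,dt$ and a weakly sequentially continuous function. So it is weakly sequentially lower semicontinuous. Hence $J_0$ attains its minimum under the constraints $J_i(x_0,u)\le J_i(x_0,v)$, $i\ge1$. The Fritz John multiplier rule supplies $\alpha$. □

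**Lemma 2.2** *The triples $(\alpha,x_0,\lambda(0))$ that describe extremals form a definable set. The costs $J_i$ are definable functions on it.*

**Proof.** By (1) and (5), $(x,\lambda)$ solves a linear differential equation whose matrix $\mathcal G(\alpha)$ is rational and bounded on $\mathcal A_0$. The terminal condition involves only $e^{\mathcal GT}$. The costs also involve integrals $\int_0^Te^{\mathcal G^\top t}Ye^{\mathcal Gt}dt$, with $Y(\alpha)$ rational and bounded. As in [14], such an integral equals $e^{\mathcal G^\top T}$ times the upper right block of

$$\exp\left(T\begin{bmatrix}-\mathcal G^\top&Y\\0&\mathcal G\end{bmatrix}\right).$$

Finally, the matrix exponential is definable on any ball. Indeed, reduction to Jordan form is a semialgebraic relation, and the eigenvalues stay bounded. □

**Theorem 2.3** *The existence set of a regular game (1,2) is a definable cone.*

**Proof.** It is a cone because $J_i(\mu x_0,\mu u)=\mu^2J_i(x_0,u)$. By Lemma 2.1, $x_0\in E$ if and only if some extremal starting at $x_0$ is dominated by no extremal starting at $x_0$. By Lemma 2.2 this is a definable condition. □

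**Remark 2.4** Extremals are continuous. So the same argument shows that $E$ does not change if only piecewise continuous controls are admitted, as in [6]. □

## 3 The Two-Player Case

In this section $N=2$ and $J_\alpha:=\alpha J_1+(1-\alpha)J_2$, with $\alpha\in[0,1]$. Write

$$J_\alpha(x_0,u)=H_\alpha(u)+b_\alpha(x_0,u)+J_\alpha(x_0,0),$$

with $H_\alpha$ quadratic and $b_\alpha$ bilinear. Let $K_\alpha$ be the kernel of the operator of $H_\alpha$. Let $X_\alpha$ be the set of initial states for which $J_\alpha$ has a minimum.

A minimizer of $J_\alpha$ is Pareto efficient if $0<\alpha<1$ or if it is unique. The following converse is a form of the classical S-lemma.

**Lemma 3.1** *Every Pareto efficient control $\hat u$ minimizes some $J_\alpha$.*

**Proof.** Consider the quadratic forms $q_i(\sigma,v):=J_i(\sigma x_0,v)-\sigma^2J_i(x_0,\hat u)$, $i=1,2$. Suppose both are negative at some point. By continuity we may take $\sigma\ne0$, and then $v/\sigma$ dominates $\hat u$. So the joint range of $q_1,q_2$ misses the open negative quadrant.

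This range is convex by Dines' theorem [3], applied to the span of any two points. Separation gives an $\alpha$ with $\alpha q_1+(1-\alpha)q_2\ge0$. □

**Lemma 3.2** *If $H_\alpha\geq0$, then $x_0\mapsto b_\alpha(x_0,\cdot)|_{K_\alpha}$ maps $\mathbb R^n$ onto the dual of $K_\alpha$, and its kernel is $X_\alpha$.*

**Proof.** The operator of $H_\alpha$ is $R_\alpha$ plus a compact operator. So $K_\alpha$ is finite dimensional and $H_\alpha$ is coercive on $K_\alpha^\perp$. This identifies $X_\alpha$.

For $k\in K_\alpha$ the pair $(0,k)$ is an extremal, and $b_\alpha(x_0,k)=2\lambda(0)\cdot x_0$. If this vanishes for all $x_0$, then $(x,\lambda)$ starts at zero, so $k=0$. This proves surjectivity. □

In all constructions below $T=1$, and the controls are the derivatives of state variables. The basic building block is

$$\Gamma(\eta):=\int_0^1|\dot\eta|^2dt-|\eta(1)|^2,\qquad\text{which satisfies}\qquad\Gamma(\eta+tk)=\Gamma(\eta)-2k\cdot\eta(0). \tag{6}$$

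If $\eta(0)=0$, then $\Gamma(\eta)\ge0$, with equality exactly for $\eta=tk$. Otherwise $\Gamma$ is unbounded below.

The functional $\tilde\Gamma(\eta):=\int_0^1\{|\dot\eta|^2-\frac{\pi^2}4|\eta|^2\}dt$ of [6, Example 3.8], rescaled to $T=1$, behaves in the same way. One replaces $tk$ by $k\sin(\pi t/2)$ and the factor $2$ by $\pi$.

**Theorem 3.3** *A set $E\subset\mathbb R^n$ is the existence set of a regular two-player game with state space $\mathbb R^n$ if and only if it is empty, a subspace, or of the form*

$$E=V_0\cup V_1\cup\bigcup_{0<s<1}\ker L_s. \tag{7}$$

*Here $L_s=(1-s)L_0+sL_1$ is an $m\times n$ matrix of rank $m$ for all $s\in[0,1]$, with $0<m<n$, and $V_j$ is a proper subspace of $\ker L_j$.*

**Proof.** "⇒" The set $I:=\{\alpha\mid H_\alpha\ge0\}$ is a closed interval. If it is empty, so is $E$, by Lemma 3.1. If $K_\alpha=0$ for some $\alpha\in I$, then $E=\mathbb R^n$. Assume that neither happens.

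Let $I=\{\alpha\}$. If $0<\alpha<1$, then $E=X_\alpha$. If $\alpha=1$, the efficient controls are those that minimize $J_2$ among the minimizers of $J_1$. For $x_0\in X_\alpha$ these minimizers form a set $Ux_0+K_\alpha$, with $U$ linear. The quadratic form $J_2(x_0,Ux_0+k)$ has a minimum over $k\in K_\alpha$ either for no $x_0$ or for a subspace of $X_\alpha$. The case $\alpha=0$ is symmetric.

Now let $I=[\alpha',\alpha'']$ with $\alpha'<\alpha''$. In the interior of $I$ we have $K_\alpha=K:=K_{\alpha'}\cap K_{\alpha''}$. Also, $K$ lies in the kernel of every $H_\alpha$. Put $m:=\dim K$ and

$$L_sx_0:=b_{(1-s)\alpha'+s\alpha''}(x_0,\cdot)|_K.$$

By Lemma 3.2, $L_s$ has rank $m$ on $[0,1]$. If $m=n$, then $E=\{0\}$. Otherwise the interior of $I$ contributes the last term of (7), and it remains to treat the endpoints. By symmetry we consider only $\alpha'$.

If $\alpha'>0$, this endpoint contributes $V_0:=X_{\alpha'}$. We have $K_{\alpha'}\ne K$, since otherwise coercivity on $K^\perp$ would extend $I$ to the left. So $V_0$ is a proper subspace of $\ker L_0$.

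If $\alpha'=0$, consider an efficient control that minimizes $J_2$. Both costs are affine along $K$. The cost $J_2$ is constant along $K$, and by efficiency so is $J_1$. Thus $L_sx_0=0$ for all $s$, and we may take $V_0=\{0\}$.

"⇐" Give both players the cost $\int_0^1|\dot x|^2dt-|\Pi x(1)|^2$. If $\Pi$ is an orthogonal projection, then $E=\ker\Pi$. If $\Pi=2I$, then $E=\emptyset$.

For (7), choose coordinates $x=(y,z)$ in which $L_0x=y$ and $L_1x=Dy+Cz$. We claim that $D$ may be assumed diagonal and positive. Let $y_2$ be the uncontrollable component of the pair $(D,C)$, and let $D_{22}$ be its block. By the rank condition, $(1-s)I+sD_{22}$ is invertible on $[0,1]$, so $y_2=0$ on every $\ker L_s$. Hence these kernels do not change if we replace $D_{22}$ by a diagonal matrix with distinct positive entries. By the pole placement theorem, a substitution $z\to z+Fy$ now makes all eigenvalues of $D$ distinct and positive. A change of basis in $y$, together with the corresponding row operations, proves the claim.

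Each $\ker L_j$ projects isomorphically onto the $z$-space. Let $\Pi_j\ne0$ be the orthogonal projection of that space whose kernel is the image of $V_j$. Put

$$F_0:=\Gamma(y)+\Gamma(\Pi_0z)+\int_0^1|(I-\Pi_0)\dot z|^2dt,$$
$$F_1:=\Gamma(D^{-1/2}L_1x)+\tilde\Gamma(\Pi_1z)+\int_0^1|(I-\Pi_1)\dot z|^2dt,$$

and $F_s:=(1-s)F_0+sF_1$. For $j=0,1$, the cost $F_j$ is regular and convex, and it has a minimum exactly when $x_0\in V_j$.

In the kernel of $F_0$ the component $z$ is a multiple of $t$. In the kernel of $F_1$ it is a multiple of $\sin(\pi t/2)$. So the two kernels meet in $\{y=tk,\ z=0\}$, and each is strictly larger than this intersection. Consequently $F_s$ is not convex for $s\notin[0,1]$.

By (6), adding $tk$ to $y$ changes $F_s$ by $-2k\cdot L_sx_0$. So for $0<s<1$ a minimum of $F_s$ exists exactly when $L_sx_0=0$.

Take $J_1:=F_{-\varepsilon}$ and $J_2:=F_{1+\varepsilon}$, which are regular for small $\varepsilon>0$. Every $F_s$ with $s\in[0,1]$ is a combination of them with positive weights. Lemma 3.1 now yields (7). □

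The second part of the next corollary extends [6, Theorem 3.9] to non-scalar systems.

**Corollary 3.4** *Consider a regular two-player game.*

1. *If $n=2$, then $E$ is empty, a subspace, or the image of (3) under an invertible linear map.*
2. *$E=\mathbb R^n$ if and only if there is an $\alpha\in[0,1]$ such that $J_\alpha$ has a minimum for every $x_0$.*

**Proof.** 1. In (7) we have $m=1$ and $V_0=V_1=\{0\}$. If $L_0$ and $L_1$ are dependent, $E$ is a line. Otherwise use them as coordinates.

2. If $X_\alpha=\mathbb R^n$, then $K_\alpha=0$, so $E=\mathbb R^n$. If there is no such $\alpha$, the proof above places $E$ in a proper subspace or in a set (7). In the latter case, the segment joining the first rows of $L_0$ and $L_1$ misses zero. So both rows are positive on some $x_0$, and this $x_0$ is not in $E$. □

## 4 The Case of Many Players

We now prove the converse of Theorem 2.3. A group of players with convex costs carries out a computation, whose input is their weight vector. Up to three further players check the outcome. Their costs can be driven to $-\infty$, at no expense to the group, unless the group acts efficiently and the outcome is correct.

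Let the state be $(x,y)$, where $x\in\mathbb R^d$ satisfies $\dot x=0$ and $\dot y$ is the control. We call regular costs $F_1,\dots,F_M$ a *convex game* if each is at least a positive multiple of $\int|\dot y|^2dt$ when the initial state is zero. Let $\mathcal A$ be the unit simplex in $\mathbb R^M$. For $\alpha\in\mathcal A$, let $Y_\alpha x$ be the terminal value $y(1)$ of the unique minimizer of $F_\alpha:=\sum\alpha_iF_i$ from the initial state $(x,0)$.

**Lemma 4.1** *Consider a convex game, a linear map $C(x,y)$ such that $C(0,\cdot)$ has rank at least two, and linear functionals $p(y)$, $q(y)$. With $p$ and $q$ evaluated at $Y_\alpha x$, put*

$$\begin{aligned}
S_1&:=\{x\mid\exists\alpha\in\mathcal A:\ C(x,Y_\alpha x)=0\},\\
S_2&:=\{x\mid\exists\alpha\in\mathcal A:\ C(x,Y_\alpha x)=0,\text{ and either }pq>0\text{ or }p=q=0\},\\
S_3&:=\{x\mid\exists\alpha\in\mathcal A:\ C(x,Y_\alpha x)=0\text{ and }pq>0\}.
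\end{aligned}$$

*Then $S_j$ is realized by a regular game with $M+j$ players.*

**Proof.** Add a state $w=(w_1,w_2,w_3)$ with control $\dot w$. Its components have the dimensions of $y$, of $C$, and one, respectively. Let $J_i:=F_i+\Gamma(w)$ for $i\le M$. Put $v:=w_3(1)$ and

$$G:=\Gamma(w)+\int_0^1\{|\dot y|^2-\dot w_1\cdot\dot y\}dt+w_1(1)\cdot y(1)+w_2(1)\cdot C(x,y(1)).$$

The extra players have the following costs:

- for $j=1$, the cost $G$;
- for $j=2$, the costs $G+v\,p(y(1))$ and $G-v\,q(y(1))$;
- for $j=3$, these two costs and $G-v^2$.

All costs are regular. Adding $t(k_1,k_2,0)$ to $w$ changes every cost by $-2k_1\cdot w_1(0)-2k_2\cdot w_2(0)$. It changes the extra costs by the further amount

$$k_1\cdot y(0)+k_2\cdot C(x,y(1)). \tag{8}$$

Let $(y,w)$ be Pareto efficient for some initial state. We claim that no control strictly lowers all of $J_1,\dots,J_M$. Suppose one does. By the rank assumption, we can perturb it slightly so that $C(x,y(1))$ is not a multiple of $w_2(0)$. Then there is a $k_2\perp w_2(0)$ with $k_2\cdot C(x,y(1))<0$. Large multiples of $k_2$ send the extra costs to $-\infty$ and leave $J_1,\dots,J_M$ unchanged. This contradicts efficiency.

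The claim and (6) give $w(0)=0$ and $w=tk$ for some $k$. The claim and convex separation show that $y$ minimizes some $F_\alpha$. Now (8) forces $y(0)=0$ and $C(x,Y_\alpha x)=0$.

Conversely, take any control with these properties. A competitor that raises none of $J_1,\dots,J_M$ must also minimize $F_\alpha+\Gamma(w)$. So it has the same $y$, and its $w$ is of the form $tk$. By (8), $G$ is constant on these competitors. Efficiency therefore depends only on the terms containing $v\in\mathbb R$.

For $j=1$ there are no such terms. If $pq>0$, every $v$ is efficient. If $pq\le0$, there is a direction in which neither $vp$ nor $-vq$ increases. Moving far in that direction strictly lowers $-v^2$. It also strictly lowers $vp$ or $-vq$, unless $p=q=0$. This gives $S_2$ and $S_3$. □

Define $\tau(a):=\tanh(\sqrt a)/\sqrt a$. This function is analytic on $[-1,1]$, and

$$\tanh s=s\,\tau(s^2),\qquad\tan s=s\,\tau(-s^2). \tag{9}$$

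**Lemma 4.2** *Let finitely many polynomial matrices $P_l(\alpha)$ with $d$ columns be given, together with finitely many linear forms $a_j(\alpha)$, $b_j(\alpha)$ such that $|a_j|\le1$ on $\mathcal A$. Then there are a convex game with $M$ players and a nowhere vanishing function $\rho$ on $\mathcal A$ such that each of the vectors*

$$\rho(\alpha)P_l(\alpha)x,\qquad \tau(a_j(\alpha))x,\qquad b_j(\alpha)x$$

*is the image of $Y_\alpha x$ under a linear map that does not depend on $\alpha$.*

**Proof.** The state $y$ consists of independent blocks, whose costs are added.

Using $\sum\alpha_i=1$, make all $P_l$ homogeneous of one degree $k\ge1$. For each word $\omega$ of length $1\le|\omega|\le k$ in the letters $1,\dots,M$, introduce a state $y_\omega\in\mathbb R^d$. Put $y_\emptyset:=x$. Player $i$ pays

$$\sum_{1\le|\omega|\le k}\int_0^1|\dot y_\omega|^2dt-\frac12\sum_{|\omega|<k}y_\omega(1)\cdot y_{\omega i}(1).$$

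Each $y_\omega$ occurs in at most two products. So for zero initial data this cost is at least half its first sum.

The minimizer of the weighted cost is linear in $t$. Its terminal values are characterized by

$$4y_{\omega i}=\alpha_iy_\omega+\sum_j\alpha_jy_{\omega ij},$$

where words longer than $k$ contribute zero. Let $\alpha_\omega$ be the product of the $\alpha_i$ along $\omega$. The equations are solved by $y_\omega(1)=\rho_{|\omega|}\alpha_\omega x$, provided that

$$4\rho_m=\rho_{m-1}+|\alpha|^2\rho_{m+1}\quad(1\le m\le k),\qquad\rho_0=1,\quad\rho_{k+1}=0.$$

This system is diagonally dominant and hence solvable. Moreover $\rho:=\rho_k\neq0$, since otherwise backward recursion gives $\rho_0=0$. So the words of length $k$ supply $\rho x$ times every monomial of degree $k$. Linear combinations give $\rho P_lx$.

For a form $a(\alpha)=\sum a^i\alpha_i$, add a state $\eta\in\mathbb R^d$ for which player $i$ pays

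$$\int_0^1\{|\dot\eta|^2+a^i|\eta|^2\}dt-2x\cdot\eta(1).$$

This cost is coercive, because $|a^i|\le1$ and $\int|\eta|^2\le\frac12\int|\dot\eta|^2$ when $\eta(0)=0$. The weighted minimizer satisfies $\ddot\eta=a(\alpha)\eta$, $\eta(0)=0$ and $\dot\eta(1)=x$. Hence $\eta(1)=\tau(a(\alpha))x$.

For a form $b(\alpha)=\sum b^i\alpha_i$, the costs $\int_0^1|\dot\zeta|^2dt-2b^ix\cdot\zeta(1)$ give $\zeta(1)=b(\alpha)x$. □

**Example 4.3** Let $x\in\mathbb R^3$, $y=(\eta,\zeta)\in\mathbb R^2$, $C=(\zeta-x_2,\ \eta-x_3)$, and

$$F_1=\int_0^1\{\dot\eta^2+\eta^2+\dot\zeta^2\}dt-2x_1(\eta(1)+\zeta(1)),\qquad F_2=\int_0^1\{\dot\eta^2+\dot\zeta^2\}dt-2x_1\eta(1).$$

By Lemma 4.1, three players realize the cone

$$\{\mu\,(1,\ a,\ \tau(a))\mid\mu\in\mathbb R,\ 0\le a\le1\}.$$

Since $\tau$ is transcendental, this cone is not semialgebraic. By Theorem 3.3, two players cannot produce such a set. □

**Theorem 4.4** *Let $S\subset\mathbb R^d$.*

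1. *$S$ is realized by a regular game (1,2), for some $N$ and $n$, if and only if $S$ is a definable cone.*
2. *If $S$ is a semialgebraic cone, it is realized with at most $d+4$ players. If also $0\in S$, then $d+3$ players suffice.*

**Proof.** Necessity in part 1 follows from Theorem 2.3. For sufficiency we look for polynomials $\xi(\alpha)\in\mathbb R^d$, $P(\alpha)$, $\sigma(\alpha)$ and forms $a_j,b_j$ as in Lemma 4.2, such that $\xi\neq0$ wherever $P=0$ and

$$S\setminus\{0\}=\{\mu\xi(\alpha)\mid\mu\ne0,\ \alpha\in\mathcal A,\ P=0,\ \sigma>0,\ b_j=\tau(a_j)\text{ for all }j\}. \tag{10}$$

Suppose these are found. Lemma 4.2 lets us choose $C$, $p$, $q$ such that $C(x,Y_\alpha x)$ has the components

$$\rho Px,\qquad\rho(|\xi|^2I-\xi\xi^\top)x,\qquad(\tau(a_j)-b_j)x,$$

while $p=\rho\sigma\,\xi\cdot x$ and $q=\rho\,\xi\cdot x$. To secure the rank condition, append to $C$ two new coordinates $y'$ of $y$, for which every player pays $\int|\dot y'|^2dt$. They vanish in $Y_\alpha x$.

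For $x\neq0$, the equation $C=0$ says that $P=0$, $x\in\mathbb R\xi$ and $b_j=\tau(a_j)$. In that case $q\ne0$, and $pq>0$ is equivalent to $\sigma>0$. Thus $S_2=S\cup\{0\}$ and $S_3=S\setminus\{0\}$, and Lemma 4.1 applies. It remains to establish (10).

"1." Write the set of unit vectors $\xi\in S$ in the form (4). For an integer $K\ge1$, introduce the variables

$$a_j=(\theta_j/2K)^2,\quad a_{m+j}=-a_j\quad(j\le m),\qquad b_j=\tau(a_j)\quad(j\le2m).$$

By (9), $\tanh(\theta_j/2K)$ and $\tan(\theta_j/2K)$ are polynomials in $\theta$ and $b$. In turn, $e^{\theta_j}$ and $\sin\theta_j$ are rational functions of these two quantities, with non-vanishing denominators.

Write $z=z'/\sigma$ with $\sigma>0$, and express $|\theta_j|\le1$ as $\theta_j^2+\theta_j'^2=1$. Clear denominators and add the squares of all polynomial equations, including $|\xi|^2=1$. The unit vectors of $S$ are then the $\xi$-components of the solutions of a system

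$$P=0,\qquad\sigma>0,\qquad b_j=\tau(a_j).$$

The number of variables does not depend on $K$. By taking $\sigma$ small, we find for each such $\xi$ a solution in which all variables have modulus at most $2$ and $|a_j|\le1/(4K^2)$.

Fix a simplex that has the origin in its interior and on which all coordinates lie in $[-1,1]$. Take $K$ large, and stretch the simplex in the directions of all variables other than the $a_j$. It then contains all these solutions. In its barycentric coordinates $\alpha$ we obtain (10).

"2." The case $d=1$ is covered by $M=1$, $\xi=\sigma=1$ and $P\in\{0,1\}$. For $d\ge2$ and $a\in\mathbb R^{d-1}$, put $\xi(a):=(2a,\,1-|a|^2)\neq0$. Every line through the origin contains some $\xi(a)$ with $|a|\le1$.

By Motzkin's theorem [11], every semialgebraic subset of $\mathbb R^{d-1}$ is the projection of an algebraic subset of $\mathbb R^d$. So there is a polynomial $P_0$ with

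$$\{a\mid|a|\le1,\ \xi(a)\in S\}=\{a\mid\exists z\in\mathbb R:\ P_0(a,z)=0\}.$$

Substitute $z=b/\sigma$, where $\sigma:=1-b^2>0$, and clear denominators. Barycentric coordinates on a simplex containing $[-1,1]^d$ now give (10), with $M=d+1$ and no conditions involving $\tau$. □

## 5 A Lower Bound on the Number of Players

One might hope to replace players by extra state variables. We show that this is not possible. The last step is a count of Taylor coefficients, an idea that goes back to Hilbert's thirteenth problem [9] and to Ostrowski [12]. The main work is to describe $E$ by functions of $N$ variables, whose number does not depend on $n$.

Fix a regular game with $N$ players. We consider only initial states in $\mathbb R^d\times\{0\}$, and write them as $x\in\mathbb R^d$. Let $J:=(J_0,\dots,J_N)$. For $c\in\mathbb R^{N+1}$ put

$$g(x,c):=\min_{u\in\mathcal U}\ \max_{0\le i\le N}\ (J_i(x,u)-c_i).$$

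Because $J_0$ is included, the minimum is attained and the minimizers are locally bounded. Hence $g$ is continuous. It is Lipschitz in $c$, and it is definable by Lemmas 2.1 and 2.2.

Call $(\alpha,u)$ a *certificate* at $(x,c)$ if $\alpha\in\mathcal A_0$, the pair $(x,u)$ is an $\alpha$-extremal, and

$$J_i(x,u)-c_i=g(x,c)\quad\text{whenever }\alpha_i>0. \tag{11}$$

Recall that the Clarke gradient of a locally Lipschitz function is the convex hull of the limits of its gradients. We use its standard calculus [1, Chapter 2].

**Lemma 5.1** *Every element of the Clarke gradient of $g(x,\cdot)$ at $c$ is a convex combination of $N+2$ vectors $-\alpha$, each belonging to a certificate at $(x,c)$.*

**Proof.** Suppose first that $g(x,\cdot)$ is differentiable at $c$, with gradient $-\alpha$. Let $u$ attain the minimum.

The function $g$ is non-increasing in each $c_i$, and adding $s$ to all $c_i$ lowers it by $s$. So $\alpha\in\mathcal A_0$. If $J_i(x,u)-c_i<g(x,c)$, a small decrease of $c_i$ leaves $g$ unchanged, so $\alpha_i=0$. Finally,

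$$g(x,\ c+J(x,v)-J(x,u))\le g(x,c)\quad\text{for all }v,$$

with equality at $v=u$. Differentiation gives $\partial_uJ_\alpha(x,u)=0$. So $(\alpha,u)$ is a certificate.

Along a convergent sequence of such points $c$, the controls are bounded, and so are the vectors $\lambda(0)$ in (5). Hence a subsequence of the certificates converges to a certificate. Carathéodory's theorem completes the proof. □

Let $p\ge1$ be an integer. For $e\in\mathbb R^N$ and $s\in\mathbb R$, put $c_i(e):=2pe_i/(1+e_i^2)$ and $t:=1/(p+s^2)$. Then $c(e)$ ranges over $[-p,p]^N$ and $t$ over $(0,1/p]$. With $\delta_i$ the $i$-th unit vector in $\mathbb R^N$, define

$$G_0(x,e,s):=g\big(x,(p,\,c(e))\big),$$
$$G_i(x,e,s):=t^2\Big(t^p-g\big(x,(1/t,\ c(e)-t\delta_i)\big)\Big),\qquad 1\le i\le N,$$
$$h_p(x):=\min_e\ \sup_{i,s}\ G_i(x,e,s).$$

For $i\geq1$, the value of $g$ in $G_i$ lies between $-1/t$ and a locally bounded function of $x$. So $G_i\to0$ as $|s|\to\infty$, uniformly in $e$ and locally uniformly in $x$. It follows that the minimum is attained and that $h_p$ is continuous and non-negative. It is also definable.

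**Lemma 5.2** *The state $x$ lies in $E$ if and only if $h_p(x)=0$ for some $p$.*

**Proof.** Let $h_p(x)=0$, with the minimum attained at $e$. Since $G_0\le0$, there is a $u$ with $J_i(x,u)\le c_i(e)$ for $i\ge1$. Suppose some control dominates $u$, strictly for player $i$. Then $g(x,(1/t,c(e)-t\delta_i))\le0$ for small $t$. This contradicts $G_i\le0$.

Conversely, let $u$ be efficient, with cost vector $c\in\mathbb R^N$. Then $g(x,(1/t,c-t\delta_i))>0$ for all $i$ and all $t>0$, because the minimum defining $g$ is attained. By polynomial boundedness, these functions of $t$ are at least $t^p$ on $(0,1/p]$ for large $p$. If also $p\ge J_0(x,u)$ and $p\ge\max|c_i|$, then $h_p(x)=0$. □

From now on *smooth* means $C^{r+1}$, where $r\ge1$ will be fixed later. Let $\mathcal H:=\{x\in\mathbb R^d\mid x_1=1\}$. Let $\mathcal C_L$ be the class of locally defined functions $F(x,z)$ on $\mathcal H\times\mathbb R^L$ of the following form: $F$ is a sum of $L$ products of $L$ smooth functions, and each of these functions depends on at most $N$ of the variables.

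**Lemma 5.3** *There is an $L$, depending only on $d$ and $N$, with the following property. Every non-empty open subset of $\{x\in\mathcal H\mid h_p(x)>0\}$ contains a non-empty open set on which*

$$h_p(x)=F(x,z(x)),\qquad\partial_zF(x,z(x))=0, \tag{12}$$

*for some $F\in\mathcal C_L$ and some smooth map $z(\cdot)$.*

**Proof.** Write $G_i=v_i(s)+w_i(s)\,g(x,\gamma_i(e,s))$. Here $v_i$, $w_i$ and the components of $\gamma_i$ are sums of at most two smooth functions of one variable.

*Step 1: first-order conditions.* Fix $x$ with $h_p(x)>0$, and let $e$ minimize the Lipschitz function $\psi:=\sup_{i,s}G_i(x,\cdot,s)$. Then zero is a convex combination of $N+1$ limits $\zeta_j=\lim\nabla\psi(e^k)$, where $e^k\to e$.

Since $\psi(e)>0$, for large $k$ the supremum at $e^k$ is attained at some $(i,s^k)$ with $s^k$ bounded. Along a subsequence, $i=i_j$ and $s^k\to s_j$. We have $G_{i_j}\le\psi$, with equality at $(e^k,s^k)$. So $(\nabla\psi(e^k),0)$ is a Fréchet supergradient of $G_{i_j}(x,\cdot,\cdot)$ there, and hence a Clarke gradient. In the limit, $G_{i_j}(x,e,s_j)=h_p(x)$, and $(\zeta_j,0)$ is a Clarke gradient at $(e,s_j)$.

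Now apply the chain rule and Lemma 5.1. We obtain certificates $(\alpha_{jl},u_{jl})$ at $(x,\gamma_{i_j}(e,s_j))$, for $l=1,\dots,N+2$, and weights $\theta_{jl}$, such that

$$\sum_{j,l}\theta_{jl}=1,\qquad\sum_{j,l}\theta_{jl}\zeta_{jl}=0,\qquad\sum_l\theta_{jl}\nu_{jl}=0\ \text{ for each }j. \tag{13}$$

Here $(\zeta_{jl},\nu_{jl})$ is the gradient of $G_{i_j}$ with respect to $(e,s)$, computed with $-\alpha_{jl}$ in place of $\partial_cg$.

When extremals are represented by $\lambda(0)$, all these conditions are definable. By definable choice and cell decomposition, we can select the data smoothly in $x$, with constant indices $i_j$, on a smaller open set.

*Step 2: removing the dependence on $n$.* Consider one of the certificates, say $(\alpha(x),u(x))$ at $(x,c(x))$. Let $Z_\alpha$ be the space of $\alpha$-extremals with initial state in $\mathbb R^d$. Let $Z^0_\alpha$ be the kernel of the map

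$$Z_\alpha\to\mathbb R^{2d},\qquad(x,u)\mapsto(x,\ \partial_xJ_\alpha(x,u)).$$

In the coordinates $(x,\lambda(0))$, both spaces are kernels of matrices that depend smoothly on $\alpha$. Shrink the open set so that their dimensions at $\alpha(x)$, and the rank of the derivative of $\alpha(\cdot)$, are constant.

By the constant rank theorem, locally $\alpha(x)=\tilde\alpha(a(x))$. Here $a(\cdot)$ is a submersion onto an open subset of $\mathbb R^m$, with $m\le N$, and $\tilde\alpha$ is smooth. Choose a basis, smooth in $a$, of a complement of $Z^0_{\tilde\alpha(a)}$ in $Z_{\tilde\alpha(a)}$. It has at most $2d$ elements. Let their control components be the columns of $U(a)$. Then

$$u(x)=U(a(x))\,y(x)+k(x),\qquad(0,k(x))\in Z^0_{\alpha(x)},$$

with $y(\cdot)$ smooth.

Let $B_a$ be the symmetric bilinear form of $J_{\tilde\alpha(a)}$ on $\mathbb R^d\times\mathcal U$. A smooth section $\kappa(a)$ of $Z^0$ satisfies $B_a(\kappa,\cdot)=0$. For $\zeta\in Z_{\tilde\alpha(a)}$, differentiation gives

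$$(\partial_aB_a)(\kappa,\zeta)=-B_a(\partial_a\kappa,\zeta)=0,$$

because $\partial_a\kappa$ has zero $x$-component and $\zeta$ is an extremal. So dropping $k(x)$ from $u(x)$ changes neither $\tilde\alpha\cdot J$ nor $\partial_a\tilde\alpha\cdot J$.

Now define

$$\Phi(x,c,a,y):=\tilde\alpha(a)\cdot\big(J(x,U(a)y)-c\big).$$

This is a polynomial of degree at most two in $(x,c,y)$, whose coefficients are smooth functions of $a$. At the point $(x,c(x),a(x),y(x))$ we have

$$\Phi=g,\qquad\partial_c\Phi=-\alpha,\qquad\partial_y\Phi=0,\qquad\partial_a\Phi=\partial_a\tilde\alpha\cdot(J(x,u(x))-c(x))=0. \tag{14}$$

The last equality follows from (11). Indeed, the components of $\partial_a\tilde\alpha$ sum to zero, and $\partial_a\tilde\alpha_i=0$ wherever $\tilde\alpha_i$ takes its minimum value $0$.

*Step 3: the function $F$.* Let $z$ collect a new scalar variable $\beta$ and all of $\theta_{jl},e,s_j,a_{jl},y_{jl}$. Put

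$$F(x,z):=\beta+\sum_{j,l}\theta_{jl}\Big(v_{i_j}(s_j)+w_{i_j}(s_j)\,\Phi_{jl}\big(x,\gamma_{i_j}(e,s_j),a_{jl},y_{jl}\big)-\beta\Big).$$

Take $\beta(x):=h_p(x)$. Every bracket in the sum then vanishes, and (13) and (14) give (12). The numbers of variables, terms and factors in $F$ are bounded in terms of $d$ and $N$ alone. □

Write the points of $\mathcal H$ as $(1,\xi,\eta)$, with $\xi\in\mathbb R^{d-2}$ and $\eta\in\mathbb R$. By the *jet* of a function $\varphi$ at $\xi_0$ we mean the Taylor polynomial of degree $r$ of $\varphi(\xi_0+\cdot)-\varphi(\xi_0)$.

**Lemma 5.4** *Let $d-2>N$ and let $L$ be given. For large $r$ there is a proper algebraic subset $\mathcal J$ of the space of jets with the following property. Suppose that $F\in\mathcal C_L$, that $\varphi(\xi)$ and $z(\xi)$ are smooth, and that along $(\xi,\varphi(\xi),z(\xi))$*

$$F\text{ is constant},\qquad\partial_zF=0,\qquad\partial_\eta F\ne0. \tag{15}$$

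*Then all jets of $\varphi$ lie in $\mathcal J$.*

**Proof.** Translate the point under consideration to the origin. The Taylor polynomials of degree $r+1$ of members of $\mathcal C_L$ form a semialgebraic set $\mathcal P$, with

$$\dim\mathcal P\le L^2\binom{r+1+N}{N}.$$

Consider triples $(F,\varphi,z)$, where $F\in\mathcal P$ and $\varphi,z$ are polynomials of degree at most $r$ that vanish at $0$. Require that $\partial_\eta F(0)\ne0$ and that the two identities in (15) hold modulo terms of degree greater than $r$. These triples form a semialgebraic set.

Fix $F$, and differentiate the first identity along a $C^1$ path of such pairs $(\varphi,z)$. This gives

$$\partial_\eta F\,\dot\varphi+\partial_zF\cdot\dot z\equiv0.$$

The second term vanishes, and $\partial_\eta F$ is invertible modulo terms of degree greater than $r$. So $\dot\varphi=0$.

A semialgebraic set has finitely many components, and each is connected by piecewise $C^1$ paths. Hence each $F$ admits only finitely many $\varphi$. The possible $\varphi$ therefore form a semialgebraic set of dimension $O(r^N)$. Let $\mathcal J$ be its Zariski closure, which has the same dimension. The space of jets has dimension $\binom{r+d-2}{d-2}-1$, and this is larger when $r$ is large. □

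**Theorem 5.5** *Let $d\ge N+3$. There is a polynomial $f$ in $d-2$ variables such that the semialgebraic cone*

$$S_f:=\{\mu\,(1,\ \xi,\ f(\xi))\mid\mu\in\mathbb R,\ \xi\in\mathbb R^{d-2}\}$$

*is realized by no regular game (1,2) with at most $N$ players, whatever its state dimension. It is not even the intersection of the existence set of such a game with $\mathbb R^d\times\{0\}$.*

**Proof.** Take $L$ from Lemma 5.3, and then $r$ and $\mathcal J$ from Lemma 5.4. Let $f$ be a polynomial whose jet at $0$ is not in $\mathcal J$. The points where its jet lies in $\mathcal J$ then form a proper algebraic subset of $\mathbb R^{d-2}$.

Suppose a game as in the statement exists. By duplicating players we may assume that it has exactly $N$. By Lemma 5.2, every $h_p$ is positive on $\mathcal H$ outside the graph of $f$. By the same lemma and Baire's theorem, some $h_p$ vanishes on the graph over an open box $\Omega$.

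After shrinking $\Omega$, the function

$$\varphi(\xi,\varepsilon):=\min\{\eta>f(\xi)\mid h_p(1,\xi,\eta)=\varepsilon\}$$

is defined on some $\Omega\times(0,\varepsilon_0)$. It is definable, strictly increasing in $\varepsilon$, and tends to $f(\xi)$ as $\varepsilon\downarrow0$.

By cell decomposition we may shrink $\Omega$ and $\varepsilon_0$ further, so that:

- $\varphi$ is smooth;
- each $\xi$-derivative of order at most $r$ is monotone in $\varepsilon$;
- its limit as $\varepsilon\downarrow0$ is a continuous map $\Omega\to[-\infty,\infty]$.

By Dini's theorem the convergence is locally uniform. By the mean value theorem and induction on the order, the limits are the corresponding derivatives of $f$.

The map $(\xi,\varepsilon)\mapsto(1,\xi,\varphi(\xi,\varepsilon))$ is a homeomorphism onto an open subset of $\mathcal H$. So for a dense set of $(\xi,\varepsilon)$, the representation (12) holds near the image point. There $F=\varepsilon$ along the graph of $\varphi(\cdot,\varepsilon)$. Moreover $\partial_\eta F=\partial_\eta h_p$, which is non-zero because $\partial_\eta h_p\,\partial_\varepsilon\varphi=1$.

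By Lemma 5.4, the jet of $\varphi(\cdot,\varepsilon)$ at $\xi$ lies in $\mathcal J$. As $\mathcal J$ is closed, this holds for all $(\xi,\varepsilon)$. Letting $\varepsilon\downarrow0$, we find that the jet of $f$ lies in $\mathcal J$ at every point of $\Omega$. This contradicts the choice of $f$. □

Together with Theorem 4.4 this gives the following result.

**Corollary 5.6** *Let $N(d)$ be the least number such that every semialgebraic cone in $\mathbb R^d$ is realized by a regular game (1,2) with at most $N(d)$ players. Then*

$$d-2\le N(d)\le d+4.$$

□

## 6 Concluding Remarks

We described the existence sets of regular indefinite linear quadratic games with constant coefficients and a finite horizon. With two players, such a set is empty, a subspace, or a pencil of subspaces as in (7). With arbitrarily many players and extra state variables, the cone property of [6] and definability are the only restrictions. For semialgebraic cones, the worst-case number of players equals the dimension up to an additive constant.

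Several questions remain open. One is the exact value of $N(d)$. Another is which sets occur for $N\ge3$ when no state variables may be added. A third concerns costs with $R_i$ only positive semidefinite. The matrix $\mathcal G(\alpha)$ can then be unbounded, so the proof of Theorem 2.3 does not apply.

## References

[1] Clarke F.H., 1983, *Optimization and Nonsmooth Analysis*, Wiley, New York.

[2] Datta R.S., 2003, Universality of Nash equilibria, *Mathematics of Operations Research*, vol.28, pp.424-432.

[3] Dines L.L., 1941, On the mapping of quadratic forms, *Bulletin of the American Mathematical Society*, vol.47, pp.494-498.

[4] van den Dries L., 1988, On the elementary theory of restricted elementary functions, *Journal of Symbolic Logic*, vol.53, pp.796-808.

[5] van den Dries L. and Miller C., 1996, Geometric categories and o-minimal structures, *Duke Mathematical Journal*, vol.84, pp.497-540.

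[6] Engwerda J.C., 2007, Necessary and sufficient conditions for solving cooperative differential games, CentER Discussion Paper 2007-42, Tilburg University.

[7] Engwerda J.C., 2010, Necessary and sufficient conditions for Pareto optimal solutions of cooperative differential games, *SIAM Journal on Control and Optimization*, vol.48, pp.3859-3881.

[8] Günzel H., 2012, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, arXiv:1210.6817.

[9] Hilbert D., 1902, Mathematical problems, *Bulletin of the American Mathematical Society*, vol.8, pp.437-479.

[10] Kim D.S., Pham T.S. and Tuyen N.V., 2016, On the existence of Pareto solutions for polynomial vector optimization problems, arXiv:1611.07108.

[11] Motzkin T.S., 1970, The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension, in: *Inequalities II*, Academic Press, New York, pp.251-254.

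[12] Ostrowski A., 1920, Über Dirichletsche Reihen und algebraische Differentialgleichungen, *Mathematische Zeitschrift*, vol.8, pp.241-298.

[13] Reddy P.V. and Engwerda J.C., 2013, Pareto optimality in infinite horizon linear quadratic differential games, *Automatica*, vol.49, pp.1705-1714.

[14] Van Loan C.F., 1978, Computing integrals involving the matrix exponential, *IEEE Transactions on Automatic Control*, vol.23, pp.395-404.

[15] Vigeral G. and Viossat Y., 2016, Semi-algebraic sets and equilibria of binary games, *Operations Research Letters*, vol.44, pp.19-24.
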